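\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\ee}{\mathrm{e}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Sharp Work Estimates for Cascadic Multigrid with Stationary Smoothers for the First Eigenvalue of a Nonconvex Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cascadic multigrid eigensolver of Han and Xie is studied for the first Dirichlet eigenvalue of a polygon whose largest angle is $\omega>\pi$. The setting is that of linear elements on regularly refined meshes, a sufficiently fine coarse mesh, and Richardson, damped Jacobi or periodically ordered SSOR smoothing. Among all schedules with at least a certain fixed number of smoothing steps on each level, the least work that gives discretization accuracy with $N$ unknowns is shown to be of the exact order $N(\log N)^{1+\omega/\pi}$. For the L-shaped membrane this is $N(\log N)^{5/2}$. A coarse space of dimension $N^{1-\epsilon}$ does not reduce the order of the smoothing work. The same result holds for the classical cascadic method for the Poisson equation when the solution contains the leading corner singularity.
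\end{abstract}

\section{Introduction}
A cascadic multigrid method \cite{BD,Sh} passes once through a hierarchy of meshes, from coarse to fine, and only smooths. Its accuracy and its cost are governed by the \emph{schedule}, that is, the numbers $m_k$ of smoothing steps on the levels. With the conjugate gradient iteration as smoother, a suitable schedule gives discretization accuracy in linear work, also in the presence of reentrant corners \cite{BD,ST}. With a stationary smoother in two dimensions, the analysis of Bornemann and Deuflhard \cite{BD} loses a power of the number of levels. Shi, Xu and Huang \cite{SXH} later reduced the number of steps on the coarse levels. All these results are upper bounds. The only negative result known to us, due to Bornemann and Krause \cite{BK}, concerns the $L^2$ norm.

Han and Xie \cite{HX} extended the method to eigenvalue problems by means of the multilevel correction scheme \cite{LX}. They work on convex domains, and for stationary smoothers in two dimensions they report a logarithmic factor in both the error and the work. Such a factor also appears in the analysis of cascadic power iteration under $H^{1+\alpha}$ regularity \cite{UHXZ}. The method of \cite{HX} differs from the others in having a global ingredient: every level ends with a Rayleigh--Ritz step on a space that contains a coarse space $V_H$. We ask whether this step, combined with the best schedule, can remove the logarithm, and if not, what its true power is.

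We answer this for the first Dirichlet eigenvalue $\lambda$ of a polygon with largest angle $\omega>\pi$. Let $s=\pi/\omega$, let $n=1+\log_2(H/h_n)$ be the number of regularly refined levels, and let $W$ be the smoothing work. Suppose that $H$ is small enough, that the smoother satisfies (\ref{S}) below, and that all $m_k$ are at least a fixed number $m_0$. We prove that the computed eigenvalue $\lambda^n$ satisfies
\[
\lambda^n-\lambda\ \ge\ c\,\big(h_n^{2s}+n^{1+s}W^{-s}\big),
\]
and that the schedules $m_k=\bar m4^{n-k}$ attain this bound up to a constant. The constants do not depend on $H$. So discretization accuracy with $N$ unknowns costs $Nn^{1+\omega/\pi}$, up to constants. Adding the errors of the levels, as is done in \cite{BD,HX,UHXZ}, gives at best the exponent $1+2\omega/\pi$. To our knowledge, no superlinear lower bound for the work of a cascadic method was known in the energy norm or for the eigenvalue.

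The cause is the pollution effect of the corner. Its size was determined by Wahlbin \cite{Wa}, and its asymptotic expansion is due to Blum and Rannacher \cite{BR}; we prove a version that is uniform over frequency scales. At low frequencies, every refinement adds to the algebraic error a positive multiple of one and the same function, and the smoother acts on it like a heat semigroup. The contributions of different levels therefore cannot cancel. To exclude cancellation with the error left by the coarse levels, we use a backward uniqueness argument, iterated over scales in the manner of Campanato. The upper bound rests on an almost orthogonality of the levels, in the spirit of Brenner's additive multigrid theory \cite{Br2}.

Section 2 contains the finite element estimates. Section 3 describes the method and proves upper and lower bounds for an auxiliary linear cascade. Section 4 transfers them to the eigenvalue problem, and Section 5 comments on the restrictions.

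\section{Finite element method on a nonconvex polygon}
Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz polygon with largest angle $\omega\in(\pi,2\pi)$, so that $s=\pi/\omega\in(1/2,1)$. Put $V=H_0^1(\Omega)$, $\mathcal D=\{\phi\in V:\Delta\phi\in L^2(\Omega)\}$ and
\[
a(v,\xi)=\int_\Omega\nabla v\cdot\nabla\xi,\qquad b(v,\xi)=\int_\Omega v\xi,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. Let $T=(-\Delta)^{-1}:L^2(\Omega)\to\mathcal D$. The first eigenpair $(\lambda,u)$ satisfies $u=\lambda Tu$, $u>0$ and $\|u\|_b=1$, and $\lambda$ is simple.

All meshes $\mathcal T_h$ come from one triangulation $\mathcal T_0$ by repeatedly joining edge midpoints. They have size $h\le H_0$, where the constant $H_0\le1$ will be reduced finitely many times. Let $V_h\subset V$ be the linear finite element space, and let $P_h$ and $Q_h$ be the $a$- and $b$-orthogonal projections onto it. We recall that $\|Q_hv\|_a+h^{-1}\|v-Q_hv\|_b\lesssim\|v\|_a$. Constants, including those in $\lesssim$, $\approx$ and $O(\cdot)$, depend only on $\Omega$, $\mathcal T_0$ and the smoother. The letter $\delta$ denotes a small positive constant that may decrease from one statement to the next.

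The smoother will determine a weight $\mu\approx1$ on $\Omega$. Let $\|v\|_\mu^2=\int_\Omega\mu v^2$, and let $L=-\mu^{-1}\Delta$ with domain $\mathcal D$ and eigenvalues $\Lambda_i$. If $\hat v_i$ are the coefficients of $v\in L^2(\Omega)$ in a $\mu$-orthonormal eigenbasis, we define for $\rho>0$
\begin{equation}\label{weak}
|v|_\rho^2=\sum_i\frac{\Lambda_i\hat v_i^2}{1+\rho^2\Lambda_i}
=\min_{v=v_0+v_1}\big(\|v_0\|_a^2+\rho^{-2}\|v_1\|_\mu^2\big).
\end{equation}
This norm measures the energy of $v$ at length scales above $\rho$. We have $|v|_\rho\le\|v\|_a$, $|v|_1\approx\|v\|_b$, $|v|_{\theta\rho}\le\theta^{-1}|v|_\rho$ for $\theta\le1$, and
\begin{equation}\label{dual}
|v|_\rho\approx\sup_{\phi\in\mathcal D}\frac{b(v,-\Delta\phi)}{\mathcal N_\rho(\phi)},
\qquad \mathcal N_\rho(\phi)=\|\phi\|_a+\rho\|\Delta\phi\|_b .
\end{equation}
Applying $Q_h$ to the minimizer in (\ref{weak}), we can split any $v\in V_h$ as
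\begin{equation}\label{split}
v=v_0+v_1,\qquad v_0,v_1\in V_h,\qquad \|v_0\|_a+\rho^{-1}\|v_1\|_b\lesssim|v|_\rho .
\end{equation}
In particular, $\|v\|_a\lesssim(\rho/h)|v|_\rho$ for $v\in V_h$ and $\rho\ge h$.

Let $z_i$ be the reentrant corners, with angles $\pi/s_i$, and let $\mathcal I=\{i:s_i=s\}$. Fix $R\le1$ such that the discs $B(z_i,6R)$ are disjoint and meet only those edges of $\mathcal T_0$ which end at $z_i$. We assume $H_0\le R/2$. Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. In polar coordinates $(r,\varphi)$ at $z_i$, and for $\rho\le R$, put
\[
\psi_{i,\rho}=\chi(r/\rho)r^{s_i}\sin s_i\varphi,\qquad
\psi^*_{i,\rho}=\chi(r/\rho)r^{-s_i}\sin s_i\varphi .
\]
We use the following classical facts \cite{Gr,Br1}. Each $\phi\in\mathcal D$ has unique coefficients $\kappa_i(\phi)$ for which $\phi-\sum_i\kappa_i(\phi)\psi_{i,R}\in H^2(\Omega)$. The $H^2$ norm of this difference is $O(\|\Delta\phi\|_b)$, and
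\[
\pi\kappa_i(\phi)=b(\phi,\Delta\psi^*_{i,\rho})-b(\Delta\phi,\psi^*_{i,\rho}).
\]
Since $\|\phi\|_{L^2(B(z_i,\rho))}\lesssim\rho\|\phi\|_a$, it follows that
\begin{equation}\label{kappa}
|\kappa_i(\phi)|\lesssim\rho^{-s_i}\mathcal N_\rho(\phi),\qquad \rho\le R .
\end{equation}
Finally, nodal interpolation shows that $\xi_{i,h}=(I-P_h)\psi_{i,R}$ satisfies $\|\xi_{i,h}\|_a\lesssim h^{s_i}$.

\begin{lemma}\label{Lapprox}
For all $\rho>0$, $\phi\in\mathcal D$ and $v\in V$,
\begin{equation}\label{approx}
\|\phi-P_h\phi\|_a\lesssim(h/\rho)^s\mathcal N_\rho(\phi),\qquad
|v-P_hv|_\rho\lesssim(h/\rho)^s\|v-P_hv\|_a .
\end{equation}
If $h\le\rho\le R$, then
\begin{equation}\label{lead}
\Big\|\phi-P_h\phi-\sum_{i\in\mathcal I}\kappa_i(\phi)\xi_{i,h}\Big\|_a\lesssim(h/\rho)^{s+\delta}\mathcal N_\rho(\phi).
\end{equation}
\end{lemma}
\begin{proof}
Let $h\le\rho\le R$. The $H^2$ part of $\phi$ contributes $O(h/\rho)\mathcal N_\rho(\phi)$ to the error, and by (\ref{kappa}) the corner $z_i$ contributes $O((h/\rho)^{s_i})\mathcal N_\rho(\phi)$. This gives (\ref{lead}) and the first estimate in (\ref{approx}). The latter is trivial for $\rho<h$. For $\rho>R$ it follows from the case $\rho=R$, which gives the bound $Ch^s\|\Delta\phi\|_b$. The second estimate follows from (\ref{dual}) and Galerkin orthogonality.
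\end{proof}

The next lemma describes the increments $d_h=P_hu-P_{2h}u$.

\begin{lemma}\label{Lpoll}
We have $\|u-P_hu\|_a\approx h^s$, $\|d_h\|_a\lesssim h^s$, and $|d_h|_\rho\lesssim h^{2s}\rho^{-s}$ for all $\rho>0$. There are $w\in L^2(\Omega)$ and $\nu\in(0,1)$ such that, for $2h\le\rho\le H_0$,
\begin{equation}\label{poll}
|d_h-h^{2s}w|_\rho\lesssim h^{2s}\rho^{-s}(h/\rho)^\delta,\qquad
|w|_\rho\lesssim\rho^{-s},\qquad \|\Pi_\rho w\|_a\gtrsim\rho^{-s},
\end{equation}
where $\Pi_\rho$ is the spectral projection of $L$ for the interval $[\nu\rho^{-2},\rho^{-2}]$.
\end{lemma}
\begin{proof}
We first show that there are $c_i>0$ with
\begin{equation}\label{gram}
a(\xi_{i,h},\xi_{j,h})=h^{2s}\big(c_i\delta_{ij}+O(h^\delta)\big),\qquad i,j\in\mathcal I .
\end{equation}
Let $\rho\in\{R,R/2\}$, $\psi=\psi_{i,\rho}$ and $\xi=\psi-P_h\psi$. By Lemma \ref{Lapprox}, $\|\xi\|_a\lesssim h^s$ and $\|\xi\|_b\lesssim h^{2s}$. Let $D(h,\rho)$ be the energy distance from $\psi$ to the functions in $V_h$ supported in $\overline{B(z_i,5\rho)}$. With $\hat\chi=\chi(r/(4\rho))$ and the nodal interpolant $I_h$,
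\[
\psi-I_h(\hat\chi P_h\psi)=\hat\chi\xi+(I-I_h)(\hat\chi P_h\psi).
\]
The last term vanishes on triangles where $\hat\chi$ is constant. On the other triangles $P_h\psi=-\xi$, so this term has energy norm $O(h\|\xi\|_a)$. Hence
\[
\|\xi\|_a\le D(h,\rho)\le\|\nabla\xi\|_{L^2(B(z_i,4\rho))}+Ch^{2s}.
\]
Thus the $L^2$ norm of $\nabla\xi$ outside $B(z_i,4\rho)$ is $O(h^{3s/2})$, which proves (\ref{gram}) for $i\ne j$. We also get $D(h,\rho)=\|\xi\|_a+O(h^{2s})$.

Dilation by $1/2$ about $z_i$ maps $\mathcal T_h$ locally onto $\mathcal T_{h/2}$, so $D(h/2,R/2)=2^{-s}D(h,R)$. Since $\psi_{i,R}-\psi_{i,R/2}\in H^2(\Omega)$ and $2s>1$, it follows that
\[
\|\xi_{i,h/2}\|_a=2^{-s}\|\xi_{i,h}\|_a+O(h).
\]
So $h^{-s}\|\xi_{i,h}\|_a$ converges with error $O(h^{1-s})$. The limit is positive, because on one triangle at $z_i$ the $L^2$ distance from $\nabla\psi_{i,R}$ to the constant vectors is a positive multiple of $h^s$. This proves (\ref{gram}).

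Next, $\kappa_i(u)>0$ for $i\in\mathcal I$. Indeed, $u$ is positive and superharmonic, so Hopf's lemma on the arc $r=R$ and the maximum principle give $u\ge cr^s\sin s\varphi$ for $r\le R$. The $H^2$ part of $u$ vanishes at $z_i$ and is H\"older continuous with every exponent below $1$, so it is $o(r^s)$.

The first assertions of the lemma now follow from Lemma \ref{Lapprox} and (\ref{gram}). Applying (\ref{lead}) to $u$ at scale $R$ and to $\phi$ at scale $\rho$, we obtain
\[
a(u-P_hu,\phi)=h^{2s}\ell(\phi)+O\big(h^{2s}\rho^{-s}(h/\rho)^\delta\mathcal N_\rho(\phi)\big),\qquad
\ell(\phi)=\sum_{i\in\mathcal I}c_i\kappa_i(u)\kappa_i(\phi).
\]
Define $w\in L^2(\Omega)$ by $b(w,-\Delta\phi)=(4^s-1)\ell(\phi)$ for $\phi\in\mathcal D$. Then (\ref{dual}) gives the first estimate in (\ref{poll}). It also gives $|w|_\rho\approx\rho^{-s}$ for $\rho\le R$: use (\ref{kappa}) for the upper bound and $\phi=\psi_{i,\rho}$ for the lower bound.

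In particular $\sum_{\Lambda_i\le\Lambda}\Lambda_i\hat w_i^2\lesssim\Lambda^s$ for all $\Lambda$. By dyadic summation, the eigenvalues outside $[M^{-1}\rho^{-2},M\rho^{-2}]$ contribute $O(M^{-s}+M^{s-1})\rho^{-2s}$ to $|w|_\rho^2$. Since $0<s<1$, this is at most half of the total for a large constant $M$. Replacing $\rho$ by $M^{1/2}\rho$ proves the last estimate, with $\nu=M^{-2}$.
\end{proof}

We also need estimates of a standard type for Ritz vectors (cf.\ \cite{BO,LX}). Since $\lambda$ is simple, expansion in eigenfunctions gives
\begin{equation}\label{RQ}
a(v,v)-\lambda\approx\|u-v\|_a^2\qquad\text{if }\|v\|_b=1\text{ and }b(v,u)\ge0 .
\end{equation}
Ritz vectors will always be normalized in this way.

\begin{lemma}\label{Lritz}
Let $V_H\subset X\subset V_h$, and let $(\lambda_X,u_X)$ be the lowest Ritz pair in $X$. Put $e=P_hu-u_X$ and $g=\lambda u-\lambda_Xu_X$. Then $\|g\|_b\lesssim\|u-u_X\|_a\lesssim H^s$, and
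\begin{equation}\label{ritz}
\|g\|_b\lesssim H^s\|e\|_a+h^{2s},\qquad
\|e\|_a\lesssim\inf_{x\in X}\|P_hu-x\|_a+h^{2s}.
\end{equation}
\end{lemma}
\begin{proof}
Let $E=u-u_X$, so that $g=\lambda E-(\lambda_X-\lambda)u_X$. The first assertion follows from (\ref{RQ}) and $V_H\subset X$. Hence $\|E\|_a^2\lesssim H^s\|e\|_a+h^{2s}$.

Put $q=a-\lambda b$ and $E^\perp=E-b(E,u)u$, where $b(E,u)=\frac12\|E\|_b^2$. There is $z\in\mathcal D$ with $q(z,\cdot)=b(E^\perp,\cdot)$ and $\|\Delta z\|_b\lesssim\|E^\perp\|_b$. Then
\begin{align*}
\|E^\perp\|_b^2=q(E,z)={}&a(e,z-P_Hz)+a(u-P_hu,z-P_hz)\\
&-\lambda b(E,z-P_Hz)-(\lambda_X-\lambda)b(u_X,P_Hz).
\end{align*}
Thus $\|E\|_b\lesssim H^s\|e\|_a+h^{2s}+H^s\|E\|_b$, which gives the estimate for $g$ when $H_0$ is small. If $P_X$ is the $a$-orthogonal projection onto $X$, then $e=(I-P_X)P_hu+P_XTg$. This gives the estimate for $e$.
\end{proof}

\section{Cascadic multilevel correction scheme with stationary smoothers}
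Let $H\le H_0$ and $h_k=2^{1-k}H$ for $k=1,\dots,n$, where $n\ge2$. We write $V_k$, $P_k$, $d_k$, and so on, for the objects with $h=h_k$. Thus $V_1=V_H$, and $N_k=\dim V_k\approx h_k^{-2}$.

The error operator of a symmetric stationary iteration can be written as $S_h=I-h^2L_h$, where $b_h(L_hv,\xi)=a(v,\xi)$ for an inner product $b_h$ on $V_h$. We assume that there are $\vartheta<2$ and a weight $\mu\approx1$, both independent of $h$, such that for $v\in V_h$
\begin{equation}\label{S}
\begin{gathered}
h^2\|v\|_a^2\le\vartheta\,b_h(v,v),\qquad b_h(v,v)\approx\|v\|_b^2,\\
\big|b_h(v,v)-\|v\|_\mu^2\big|\lesssim h\|v\|_a\|v\|_b .
\end{gathered}
\end{equation}
In particular, $S_h$ is $a$-self-adjoint and does not increase $\|\cdot\|_a$.

\begin{remark}\rm
Condition (\ref{S}) holds for the Richardson and Jacobi iterations with a level-independent damping parameter $\eta$ for which its first inequality holds. It also holds for SSOR with fixed $\eta\in(0,2)$, and so for symmetric Gauss--Seidel, if the ordering is \emph{periodic}. By this we mean that inside each triangle of $\mathcal T_0$ the relative order of neighbouring nodes follows one periodic pattern on all levels, as it does for lexicographic and fixed multicolour orderings.

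To verify this, split the stiffness matrix as $\mathbf A=\mathbf D+\mathbf F+\mathbf F^T$. Then $b_h(v,v)=h^2\mathbf v^T\mathbf M\mathbf v$, where $\mathbf M$ is $\mathbf I/\eta$, $\mathbf D/\eta$ or $(\mathbf D+\eta\mathbf F)\mathbf D^{-1}(\mathbf D+\eta\mathbf F^T)/(2\eta-\eta^2)$. In the last case $\mathbf M\ge\mathbf A$, and $\mathbf M\approx\mathbf I$ because $\mathbf v^T(\mathbf D+\eta\mathbf F^T)\mathbf v\ge(1-\eta/2)\mathbf v^T\mathbf D\mathbf v$. In all cases
\[
\mathbf v^T\mathbf M\mathbf v=\sum_i\Big(\sum_jM_{ij}\Big)v_i^2-\frac12\sum_{i,j}M_{ij}(v_i-v_j)^2,
\]
and the last sum is $O(\|v\|_a^2)$. Outside strips of width $O(h)$ along the edges of $\mathcal T_0$, the row sums follow a level-independent periodic pattern in each triangle. Averaging over period cells defines a piecewise constant $\mu$. The averaging error and the integral of $v^2$ over the strips are both $O(h\|v\|_a\|v\|_b)$. Finally, $\mu>0$ because $\mathbf M\approx\mathbf I$.
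\end{remark}

For the first eigenvalue, the method of \cite{HX} is as follows.

\begin{algorithm}\label{Aeig}
Cascadic method for the first eigenpair.

Let $(\lambda^1,u^1)$ be the lowest Ritz pair in $X_1=V_H$. For $k=2,\dots,n$:
\begin{enumerate}
\item Starting from $u^{k-1}$, apply $m_k$ smoothing steps to the source problem whose solution is $\widehat u^k=\lambda^{k-1}P_kTu^{k-1}$. The result is $\widetilde u^k=\widehat u^k+S_k^{m_k}(u^{k-1}-\widehat u^k)$.
\item Let $(\lambda^k,u^k)$ be the lowest Ritz pair in $X_k=V_H+\spn\{\widetilde u^k\}$.
\end{enumerate}
\end{algorithm}

We define the \emph{duration} of level $k$ and the smoothing work by
\[
t_k=m_kh_k^2,\qquad W=\sum_{k=2}^nm_kh_k^{-2}=\sum_{k=2}^nt_kh_k^{-4}\approx\sum_{k=2}^nm_kN_k .
\]
More generally, a \emph{sweep from level $k$} is an operator $G=S_n^{i_n}\cdots S_k^{i_k}$ on $V_k$ with all $i_j\ge0$. Its duration is $|G|=\sum_ji_jh_j^2$. The following lemma compares sweeps with the semigroup $\ee^{-tL}$.

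\begin{lemma}\label{Lsweep}
Let $v\in V_k$, $m\ge1$ and $t=mh_k^2$. Then
\begin{equation}\label{one}
\|(I-S_k^m)v\|_b\lesssim t^{1/2}\|v\|_a,\qquad
\|(S_k^m-\ee^{-tL})v\|_a\lesssim m^{-s/2}\|v\|_a .
\end{equation}
If $G$ is a sweep from level $k$ and $\rho>0$, then
\begin{equation}\label{stab}
|Gv|_\rho\lesssim|v|_\rho,\qquad \|Gv\|_a\lesssim\big(1+\rho|G|^{-1/2}\big)|v|_\rho .
\end{equation}
If $2h_k\le\rho\le H_0$, then also
\begin{equation}\label{comp}
\begin{aligned}
|Gv-\ee^{-|G|L}v|_\rho&\lesssim(h_k/\rho)^\delta\|v\|_a,\\
|Gd_k-h_k^{2s}\ee^{-|G|L}w|_\rho&\lesssim(h_k/\rho)^\delta h_k^{2s}\rho^{-s}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{S}),
\begin{equation}\label{mass}
\big|b_h(\xi,\xi)^{1/2}-\|\xi\|_\mu\big|\lesssim h\|\xi\|_a,\qquad\xi\in V_h .
\end{equation}
The first estimate in (\ref{one}) follows from $|1-(1-x)^m|^2\le2mx$ on $[0,2]$.

For the second, let $h=h_k$, $\rho^2=t$, $\mathcal R=(I+tL)^{-1}$ and $\mathcal R_h=(I+tL_h)^{-1}P_h$. Both operators are $a$-self-adjoint on $V$, with spectrum in $[0,1]$. Their quadratic forms are $|\xi|_\rho^2$ and $|P_h\xi|_{\rho,h}^2$, where $|\cdot|_{\rho,h}$ is defined by the minimum in (\ref{weak}) taken in $V_h$, with $b_h$ in place of the $\mu$-product.

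Let $\xi\in V_h$. In either minimum, both parts of the minimizer have energy norm at most $\|\xi\|_a$. Inserting the discrete minimizer into (\ref{weak}) and using (\ref{mass}), we get $|\xi|_\rho\le|\xi|_{\rho,h}+C(h/\rho)\|\xi\|_a$. The continuous minimizer $\xi_0=\mathcal R\xi$, $\xi_1=\xi-\xi_0$ has $\mathcal N_\rho(\xi_0)\lesssim\|\xi\|_a$. Hence
\[
\|\xi_0-Q_h\xi_0\|_a\lesssim(h/\rho)^s\|\xi\|_a,\qquad \|\xi_1-Q_h\xi_1\|_b\lesssim h\|\xi\|_a ,
\]
and the splitting $\xi=Q_h\xi_0+Q_h\xi_1$ gives $|\xi|_{\rho,h}\le|\xi|_\rho+C(h/\rho)^s\|\xi\|_a$. By the second estimate in (\ref{approx}), the two quadratic forms therefore differ by $O((h/\rho)^s)\|\xi\|_a^2$ on all of $V$. So $\|\mathcal R-\mathcal R_h\|_a\lesssim m^{-s/2}$.

The function $F(x)=\ee^{1-1/x}$ on $[0,1]$ has a smooth compactly supported extension. Its Fourier representation gives $\|F(\mathcal R)-F(\mathcal R_h)\|_a\lesssim\|\mathcal R-\mathcal R_h\|_a$. Now $F(\mathcal R)=\ee^{-tL}$, $F(\mathcal R_h)=\ee^{-tL_h}P_h$, and $|(1-x)^m-\ee^{-mx}|\lesssim1/m$ on $[0,\vartheta]$. This proves (\ref{one}).

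Next let $z$ run through the intermediate vectors in the computation of $Gv$, so that $\|Gv\|_a\le\|z\|_a\le\|v\|_a$. A step on level $j$ lowers $b_j(z,z)$ by at least $(2-\vartheta)h_j^2\|z\|_a^2$. By (\ref{mass}), passing to level $j+1$ changes its square root by $O(h_j\|v\|_a)$, and $\sum_{j\ge k}h_j\|v\|_a\lesssim\|v\|_b$. Hence $\|z\|_b\lesssim\|v\|_b$ throughout, and the decrements add up to $O(\|v\|_b^2)$. That is,
\begin{equation}\label{L2}
\|Gv\|_b+|G|^{1/2}\|Gv\|_a\lesssim\|v\|_b .
\end{equation}
Together with (\ref{split}), this proves (\ref{stab}).

The first estimate in (\ref{one}) also holds with $\ee^{-tL}$ in place of $S_k^m$. Since $s/(1+s)>1/3$, we get
\[
|(S_k^m-\ee^{-tL})v|_\rho\lesssim\min\big\{(h_k/t^{1/2})^s,\ t^{1/2}/\rho\big\}\|v\|_a\le(h_k/\rho)^{1/3}\|v\|_a .
\]
Telescope $G-\ee^{-|G|L}$ over the levels, with the semigroup factors on the left. This gives $|(G-\ee^{-|G|L})v|_\rho\lesssim\epsilon\|v\|_a$ with $\epsilon=(h_k/\rho)^{1/3}$, which is the first estimate in (\ref{comp}). By (\ref{L2}), the same quantity is $O(\rho^{-1}\|v\|_b)$. So it is $O(\epsilon|v|_{\epsilon\rho})$, by (\ref{split}) at scale $\epsilon\rho$. For $v=d_k$ this is $O(\epsilon^{1-s}h_k^{2s}\rho^{-s})$, and (\ref{poll}) completes the proof.
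\end{proof}

In Section 4, the error of Algorithm \ref{Aeig} will be reduced to the following recursion.

\begin{algorithm}\label{Aaux}
Auxiliary linear cascade.

Given a level $l<n$, a vector $f_l\in V_l$ and perturbations $r_j\in V_j$, put
\[
f_j=S_j^{m_j}(f_{j-1}+d_j)+r_j,\qquad j=l+1,\dots,n .
\]
\end{algorithm}

\begin{theorem}\label{Tup}
Let $m_k=\bar m4^{n-k}$ with an integer $\bar m\ge2$, and let $\beta=h_n^s\bar m^{-s/2}$. Suppose that $\|f_l\|_a\lesssim\beta$ and $\|r_j\|_a\le\alpha_j(\|f_{j-1}\|_a+\beta)$, where $\sum_j\alpha_j\lesssim1$. Then $\|f_n\|_a\lesssim n^{1/2}\beta$.
\end{theorem}
\begin{proof}
For this schedule $t_{j+1}=t_j/16$ and $h_j^{2s}=\beta t_j^{s/2}$. Let $y_j=S_j^{\lceil m_j/2\rceil}d_j$ and $t_j'=\lfloor m_j/2\rfloor h_j^2\ge t_j/3$. By (\ref{stab}) and Lemma \ref{Lpoll}, $\|y_j\|_a\lesssim\beta$ and $|y_j|_\rho\lesssim\beta(t_j^{1/2}/\rho)^s$. By (\ref{one}),
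\[
\|f_j-\ee^{-t_jL}f_{j-1}-\ee^{-t_j'L}y_j\|_a\le\alpha_j'(\|f_{j-1}\|_a+\beta),\qquad \alpha_j'=\alpha_j+Cm_j^{-s/2},
\]
and $\sum_j\alpha_j'\lesssim1$.

The component of $\ee^{-t_j'L}y_j$ in the spectral interval $[4^i,4^{i+1})$ has energy norm $O(\beta K_{ij})$, where $K_{ij}=(4^it_j)^{s/2}\exp(-4^it_j/3)$. The row and column sums of $(K_{ij})$ are bounded. Hence, for any numbers $\sigma_j\ge t_j'$,
\[
\Big\|\sum_{l<j\le k}\ee^{-\sigma_jL}y_j\Big\|_a^2\lesssim\beta^2\sum_{i\in\mathbb Z}\Big(\sum_jK_{ij}\Big)^2\lesssim\beta^2\sum_j\sum_iK_{ij}\lesssim n\beta^2 .
\]
Solving the recursion gives $\|f_k\|_a\le Cn^{1/2}\beta+\sum_{l<j\le k}\alpha_j'\|f_{j-1}\|_a$. The discrete Gronwall inequality completes the proof.
\end{proof}

The lower bound must allow a starting vector that is much larger than the final error and otherwise unknown.

\begin{theorem}\label{Tlow}
For each $p\ge1$ there are $m_0$, $J_0$ and $C_p$ with the following property. Suppose that $J=n-l\ge J_0$, that $m_j\ge m_0$ for $j>l$, and that $\|f_l\|_a\le2^{pJ}h_n^s$. Put $B=\|f_n\|_a+\sum_{j>l}\|r_j\|_a+h_n^s$. Then
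\begin{equation}\label{low}
J^{1+s}W^{-s}\le C_pB^2 .
\end{equation}
If $h_n^2W\le2^{J/2}$, then also
\begin{equation}\label{back}
\|f_j\|_a\le C_p2^{J/2}B\qquad\text{for } n-J/8\le j\le n .
\end{equation}
\end{theorem}
\begin{proof}
Omitting the perturbations changes each $f_j$ by at most $\sum_j\|r_j\|_a$ and does not increase $B$. So we assume $r_j=0$. Write $h=h_n$ and $\tau_j=\sum_{i\ge j}t_i$.

Let $2^{J/4}h\le\rho\le2^Jh$. Run the cascade one smoothing step at a time, and stop as soon as the remaining steps have duration at most $\rho^2$. Call this duration $\sigma(\rho)$, the current vector $f(\rho)$, and the level of the last completed step $k(\rho)$. We take $m_0\ge16$, so that $\tau_{l+1}>\rho^2$ and at least one step is completed. Then
\[
\tau_{k(\rho)+1}\le\rho^2<\tau_{k(\rho)} .
\]
If $k(\rho)<n$, then $m_0h_{k(\rho)+1}^2\le\rho^2$. Otherwise $h_{k(\rho)}\le2^{-J/4}\rho$. For large $J_0$, both cases give
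\begin{equation}\label{sep}
h_{k(\rho)}\le2m_0^{-1/2}\rho\le\rho/2,\qquad \tfrac34\rho^2\le\sigma(\rho)\le\rho^2 .
\end{equation}
We shall estimate
\[
Z(\rho)=|f(\rho)|_\rho+h_{k(\rho)}^{2s}\rho^{-s}.
\]

\emph{Step 1: passage to a smaller scale.} Let $\rho$ and $\rho'=\theta\rho$ lie in the above range, with $\theta\le1/4$. Put $k=k(\rho)$, $k'=k(\rho')$ and
\[
\varepsilon=\ee^{-\nu/(8\theta^2)}+\theta^{-1}(h_k/\rho)^\delta .
\]
We claim that, with constants independent of $\theta$, $p$ and $m_0$,
\begin{align}
h_{k'}^{2s}\rho'^{-s}&\lesssim\|\Pi_{\rho'}f_n\|_a+h^{2s}\rho'^{-s}+\varepsilon Z(\rho),\label{band}\\
Z(\rho')&\le C_1\big(B+\varepsilon Z(\rho)\big).\label{decay}
\end{align}
Apply to $f(\rho)$ the smoothing steps between the stops for $\rho$ and $\rho/2$, without adding any increments, and call the result $v$. These steps have duration at least $\rho^2/2$, so $\|v\|_a\lesssim Z(\rho)$ by (\ref{stab}). Let $\sigma=\sigma(\rho/2)$ and $\sigma'=\sigma(\rho')$; then $\sigma-\sigma'\ge\rho^2/8$.

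Both $f_n$ and $f(\rho')$ are sums of sweeps applied to $v$ and to increments $d_j$ with $j>k$. By (\ref{comp}) and $|\cdot|_{\rho'}\le\theta^{-1}|\cdot|_\rho$,
\begin{align}
f_n&=\ee^{-\sigma L}v+\sum_{j>k}h_j^{2s}\ee^{-\tau_jL}w+O(\varepsilon Z(\rho)),\label{repA}\\
f(\rho')&=\ee^{-(\sigma-\sigma')L}v+\sum_{k<j\le k'}h_j^{2s}\ee^{-(\tau_j-\sigma')L}w+O(\varepsilon Z(\rho)),\label{repB}
\end{align}
where the remainders are measured in $|\cdot|_{\rho'}$. Set
\[
\Sigma=\rho'^{-s}\sum_{j>k}h_j^{2s}\ee^{-\tau_j/\rho'^2}.
\]
Apply $\Pi_{\rho'}$ to (\ref{repA}). The first term becomes $O(\varepsilon Z(\rho))$. All spectral multipliers in the sum are positive, so by (\ref{poll}) the projected sum has energy norm at least $c\Sigma$. Hence
\begin{equation}\label{Sigma}
\Sigma\lesssim\|\Pi_{\rho'}f_n\|_a+\varepsilon Z(\rho).
\end{equation}
For $j>k'$ we have $\tau_j\le\rho'^2$, so $\rho'^{-s}\sum_{j>k'}h_j^{2s}\le\ee\Sigma$. This proves (\ref{band}) if $k'<n$, and (\ref{band}) is trivial if $k'=n$.

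Now split $f(\rho')$ at the point $\rho'^{-2}$ of the spectrum of $L$. By (\ref{repB}) and $|w|_{\rho'}\lesssim\rho'^{-s}$, the upper part is $O(\Sigma+\varepsilon Z(\rho))$ in $|\cdot|_{\rho'}$. For the lower part, (\ref{repA}) and (\ref{repB}) give
\[
\ee^{-\sigma'L}f(\rho')=f_n-\sum_{j>k'}h_j^{2s}\ee^{-\tau_jL}w+O(\varepsilon Z(\rho)).
\]
On the lower spectral subspace $\ee^{\sigma'L}$ has norm at most $\ee$. So the lower part is $O(\|f_n\|_a+\Sigma+\varepsilon Z(\rho))$. Together with (\ref{band}) and (\ref{Sigma}), this proves (\ref{decay}).

\emph{Step 2: iteration.} Choose first $\theta$ and then $m_0$, using (\ref{sep}), so that $C_1\varepsilon\le\theta^{2p}$. Since $\|d_j\|_a\lesssim h_j^s$, we have $Z\lesssim2^{pJ}h^s$ on the whole range. Let $i$ be the largest integer with $\theta^{-i}\le2^{J/2}$. Applying (\ref{decay}) $i$ times, starting from $\theta^{-i}\rho$, we get
\begin{equation}\label{Zbound}
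Z(\rho)\le2C_1B+C\theta^{2pi}2^{pJ}h^s\le C_pB,\qquad 2^{J/4}h\le\rho\le2^{J/2}h .
\end{equation}

\emph{Step 3: proof of (\ref{low}).} As $W\ge h^{-2}$, we may assume $B\le Jh^s$. In the range of (\ref{Zbound}) we then have
\[
(h_{k(\rho)}/\rho)^{2s}\le\rho^{-s}Z(\rho)\le C_pJ2^{-sJ/4}.
\]
Use (\ref{band}) again, now with $\theta=1/J$ and $\rho'=\rho_i=2^ih$, for the integers $i\in[J/4,J/3]$. For large $J_0$ we have $J\rho_i\le2^{J/2}h$ and $\varepsilon\le1/J$. With $x_i=\rho_i^2h_{k(\rho_i)}^{-4}$, we obtain
\[
x_i^{-s/2}\le C\|\Pi_{\rho_i}f_n\|_a+C_pB/J .
\]
The spectral intervals of the $\Pi_{\rho_i}$ have bounded overlap, so $\sum_ix_i^{-s}\le C_pB^2$. On the other hand,
\[
\sum_ix_i\le\sum_kh_k^{-4}\sum_{i:\,\rho_i^2<\tau_k}\rho_i^2\lesssim\sum_kh_k^{-4}\tau_k\lesssim\sum_jt_jh_j^{-4}\le W .
\]
There are at least $J/13$ indices $i$. Jensen's inequality gives $\sum_ix_i^{-s}\gtrsim J^{1+s}(\sum_ix_i)^{-s}$, and (\ref{low}) follows.

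\emph{Step 4: proof of (\ref{back}).} Take $\rho=2^{J/2}h$ and $k=k(\rho)$. Then
\[
2^Jh^2<\tau_k\le h_k^4W\le16^{n-k}2^{J/2}h^2,
\]
so $k<n-J/8$. By (\ref{Zbound}) and the inverse estimate after (\ref{split}), $\|f(\rho)\|_a\le C_p2^{J/2}B$. For $j\ge k$ we have $\|f_j\|_a\le\|f(\rho)\|_a+Ch_k^s$, and $h_k^s\le2^{J/2}h^s$. This proves (\ref{back}).
\end{proof}

\section{Error and work estimates for eigenvalue problem}
For Algorithm \ref{Aeig}, put $e_k=P_ku-u^k$ and $g_k=\lambda u-\lambda^ku^k$. Since $\widehat u^k=P_ku-P_kTg_{k-1}$, we have
\begin{equation}\label{err}
P_ku-\widetilde u^k=S_k^{m_k}(e_{k-1}+d_k)+(I-S_k^{m_k})P_kTg_{k-1}.
\end{equation}

\begin{lemma}\label{Lstep}
We have $\|e_1\|_a\lesssim H^{2s}$. For $k\ge2$ we have $\lambda^k\le\lambda^{k-1}$ and
\begin{equation}\label{step}
\|e_k\|_a\le C\big(\min\{1,(H^2/t_k)^{s/2}\}+H^s\big)\|e_{k-1}\|_a+Ch_k^sm_k^{-s/2}+Ch_k^{2s}.
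\end{equation}
\end{lemma}
\begin{proof}
The bound for $e_1$ is contained in (\ref{ritz}). Smoothing does not increase $a(v,v)-2\lambda^{k-1}b(u^{k-1},v)$, whose initial value is $-\lambda^{k-1}$. Thus $\widetilde u^k\ne0$ and
\[
\|\widetilde u^k\|_a^2\le\lambda^{k-1}\big(2b(u^{k-1},\widetilde u^k)-1\big)\le\lambda^{k-1}\|\widetilde u^k\|_b^2 ,
\]
so $\lambda^k\le\lambda^{k-1}$.

By (\ref{ritz}), $\|e_k\|_a\lesssim\|(I-P_H)(P_ku-\widetilde u^k)\|_a+h_k^{2s}$. Insert (\ref{err}). On $V_k$, the operator $(I-P_H)S_k^{m_k}$ has the same norm as its adjoint $S_k^{m_k}(I-P_H)$. This norm is at most $1$, and it is $O((H^2/t_k)^{s/2})$ by (\ref{stab}) and (\ref{approx}) with $\rho^2=t_k$. In the same way $\|S_k^{m_k}d_k\|_a\lesssim h_k^sm_k^{-s/2}$. The term with $g_{k-1}$ is bounded by (\ref{ritz}).
\end{proof}

By monotonicity, (\ref{RQ}) and (\ref{err}), for $j>l$,
\[
\|u-\widetilde u^j\|_a\lesssim\|u-u^{j-1}\|_a\lesssim\|u-u^l\|_a .
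\]
Call level $l$ \emph{resolved} if $\|u-u^l\|_a\le\eta_0H^s$. Here the constant $\eta_0$ is fixed so small that, for all $j>l$, the energy distances from $u^{j-1}$ and $\widetilde u^j$ to $V_H$ are then at least $\frac12\|u-P_Hu\|_a\approx H^s$. In that case the formula
\[
\Phi_j(\gamma u^{j-1}+\phi)=\gamma\widetilde u^j+\phi,\qquad\gamma\in\mathbb R,\quad\phi\in V_H,
\]
defines a linear bijection $\Phi_j:X_{j-1}\to X_j$. The orbits of these maps follow the auxiliary cascade, and the Rayleigh--Ritz step only moves the iterate from one orbit to another.

\begin{lemma}\label{Lorbit}
Suppose that some level below $j$ is resolved. Let $x\in X_{j-1}$, $x'=\Phi_jx$, $f=P_{j-1}u-x$ and $f'=P_ju-x'$. Then
\begin{equation}\label{orbit}
\|f'-S_j^{m_j}(f+d_j)\|_a\lesssim(t_j/H^2)^{1/4}\big(\|f\|_a+h_j^{2s}\big),
\end{equation}
and, with a constant $K\ge1$,
\begin{equation}\label{inverse}
\|u-x\|_a+H^s\le K\big(\|u-x'\|_a+H^s\big).
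\end{equation}
\end{lemma}
\begin{proof}
We first show that every $y=\zeta u-\phi$ with $\zeta\in\mathbb R$ and $\phi\in V_H$ satisfies
\begin{equation}\label{coarse}
\|(I-S_j^{m_j})P_jy\|_a\lesssim(t_j/H^2)^{1/4}\|y\|_a .
\end{equation}
We may assume $t_j\le H^2$. By Lemma \ref{Lpoll}, $|\zeta|\lesssim H^{-s}\|y\|_a\le H^{-1}\|y\|_a$. Integration by parts gives
\[
a(y,\xi)=\zeta\lambda b(u,\xi)+\sum_F\iota_F\int_F\xi ,\qquad\xi\in V,
\]
where the constants $\iota_F$ are the jumps of the normal derivative across the interior edges $F$ of $\mathcal T_H$. Testing with edge bubbles, as in a posteriori error analysis, gives $H^2\sum_F\iota_F^2\lesssim\|y\|_a^2+H^2\zeta^2\lesssim\|y\|_a^2$. The multiplicative trace inequality now yields
\[
|a(y,\xi)|\lesssim\|y\|_a\big(H^{-1}\|\xi\|_b+H^{-1/2}\|\xi\|_b^{1/2}\|\xi\|_a^{1/2}\big).
\]
Take $\xi=(I-S_j^{m_j})v$ with $v\in V_j$ and use (\ref{one}). This proves (\ref{coarse}).

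Write $x=\gamma u^{j-1}+\phi$ and $y=(1-\gamma)u-\phi$. Then $f+d_j=\gamma(e_{j-1}+d_j)+P_jy$ and $f'=\gamma(P_ju-\widetilde u^j)+P_jy$. By (\ref{err}),
\[
f'-S_j^{m_j}(f+d_j)=(I-S_j^{m_j})P_j(y+\gamma Tg_{j-1}).
\]
Put $D=\|f\|_a+h_j^{2s}$. Lemma \ref{Lritz} gives $\|x-u^{j-1}\|_a\lesssim D$ and $\|g_{j-1}\|_b\lesssim\min\{D,H^s\}$. Since $u^{j-1}$ has distance at least $cH^s$ from $V_H$, we get $|1-\gamma|\lesssim H^{-s}D$. Hence $\|\gamma g_{j-1}\|_b\lesssim D$. Also $\|y\|_a\lesssim D$, because $y=(1-\gamma)(u-u^{j-1})-(x-u^{j-1})$. By (\ref{one}) and duality,
\[
\|(I-S_j^{m_j})P_jTg\|_a\lesssim\min\{1,t_j^{1/2}\}\|g\|_b\le(t_j/H^2)^{1/4}\|g\|_b .
\]
Together with (\ref{coarse}), this proves (\ref{orbit}).

Finally, $x-x'=\gamma(u^{j-1}-\widetilde u^j)$ has energy norm $O(|\gamma|H^s)$, and
\[
|\gamma|H^s\lesssim\|x'-P_Hx'\|_a\lesssim\|u-x'\|_a+H^s .
\]
This proves (\ref{inverse}).
\end{proof}

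We can now prove the main result. Recall that $\lambda^n-\lambda\approx\|u-u^n\|_a^2$, so it applies to the eigenfunction as well.

\begin{theorem}\label{Tmain}
Let the smoother satisfy (\ref{S}). There are $H_0>0$ and $m_0$ such that the following holds for Algorithm \ref{Aeig}, for all $H\le H_0$ and $n\ge2$, with constants independent of $H$, $n$ and the schedule.
\begin{enumerate}
\item[(i)] For every schedule with $m_k\ge m_0$ for $k=2,\dots,n$,
\[
\lambda^n-\lambda\gtrsim h_n^{2s}+n^{1+s}W^{-s}.
\]
\item[(ii)] For $m_k=\bar m4^{n-k}$ with an integer $\bar m\ge2$,
\[
\lambda^n-\lambda\lesssim h_n^{2s}(1+n\bar m^{-s})\approx h_n^{2s}+n^{1+s}W^{-s}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $h=h_n$. We always have $h^{2s}\lesssim\lambda^n-\lambda\lesssim H^{2s}$ and $W\ge h^{-2}$. So both statements hold for bounded $n$, and we assume that $n$ is large.

We begin with (ii). Choose a constant $M$, and reduce $H_0$, so that the coefficient of $\|e_{k-1}\|_a$ in (\ref{step}) is at most $1/8$ when $t_k\ge MH^2$. Let $l\le n$ be the last level with $t_l\ge MH^2$. Since $t_k\ge h_k^4/h^2$, we have $l\ge n/2-C$. With $\beta=h^s\bar m^{-s/2}$, induction in (\ref{step}) gives $\|e_l\|_a\lesssim\beta+h_l^{2s}$. If $l=n$, we are done.

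Otherwise $h_j^{2s}=\beta t_j^{s/2}\lesssim\beta$ for $j\ge l$. Moreover $\|u-u^l\|_a\lesssim h_l^s$, so level $l$ is resolved. Put $x_l=u^l$, $x_j=\Phi_jx_{j-1}$ and $f_j=P_ju-x_j$. By (\ref{orbit}), Theorem \ref{Tup} applies with $\alpha_j=C(t_j/H^2)^{1/4}$. Since $x_n\in X_n$, (\ref{ritz}) gives
\[
\|e_n\|_a\lesssim\|f_n\|_a+h^{2s}\lesssim n^{1/2}\beta .
\]
As $W=(n-1)\bar mh^{-2}$, this proves (ii).

For (i), fix $c_0\in(0,1/2)$ with $(128K)^{c_0}\le2^{1-s}$. Let $p=9/c_0$, and take $m_0$ from Theorem \ref{Tlow}. Fix $k_0$, independently of $H$, with $\|u-P_{k_0}u\|_a\le\eta_0H^s/2$. By (\ref{step}),
\[
\|e_{k_0}\|_a\le C^{k_0}\big(m_0^{-s/2}+H^s\big)H^s .
\]
After enlarging $m_0$ and reducing $H_0$, level $k_0$ is therefore resolved.

If $h^2W\ge n^3$, then $n^{1+s}W^{-s}\le h^{2s}$ and there is nothing to prove. So let $h^2W<n^3$. Put $J=\lfloor c_0n\rfloor$ and $J'=\lfloor J/8\rfloor$. This time we follow the orbit that \emph{ends} at the computed vector:
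\[
x_n=u^n,\qquad x_{j-1}=\Phi_j^{-1}x_j\quad(n-J<j\le n),\qquad f_j=P_ju-x_j .
\]
By (\ref{inverse}), for $n-J\le j\le n$,
\[
\|f_j\|_a\le CK^JH^s\le C2^nh^s\le2^{pJ'}h^s .
\]
Thus Theorem \ref{Tlow} applies both with $l=n-J$ and with $l=n-J'$. Call the corresponding quantities $B$ and $B'$, and put $E=\|u-u^n\|_a\approx\|f_n\|_a+h^s$.

For $j>n-J$ we have $t_j\le h_j^4W\le16^Jn^3h^2$ and $h_j^{2s}\le2^Jh^s$. Since $H=2^{n-1}h$ and $n$ is large, (\ref{orbit}) gives, for both values of $l$,
\begin{equation}\label{pert}
\sum_{j>l}\|r_j\|_a\le8^J2^{-n/2}\Big(\max_{j\ge l}\|f_j\|_a+h^s\Big).
\end{equation}
With $l=n-J$, this yields $B\lesssim E+(8K)^J2^{-n/2}H^s$. Since $n^3\le2^{J/2}$, (\ref{back}) gives $\|f_j\|_a\lesssim2^JB$ for $j\ge n-J'$. Using (\ref{pert}) again with $l=n-J'$, we find
\[
B'\lesssim E+16^J2^{-n/2}E+(128K)^J2^{-n}H^s\lesssim E ,
\]
by the choice of $c_0$ and because $H^s\le2^{sn}h^s$. Now (\ref{low}) with $l=n-J'$ gives $n^{1+s}W^{-s}\lesssim E^2$, which proves (i).
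\end{proof}

\begin{corollary}\label{Cwork}
Under the conditions of Theorem \ref{Tmain}, consider the schedules with all $m_k\ge m_0$. For each sufficiently large constant $\Gamma$, the least smoothing work for which $\lambda^n-\lambda\le\Gamma h_n^{2s}$ is of the exact order
\[
N_n\,n^{1+\omega/\pi},\qquad n=1+\log_2(H/h_n),
\]
with constants that may depend on $\Gamma$. If $W\lesssim N_n$, then $\lambda^n-\lambda\gtrsim n^{1+\pi/\omega}h_n^{2s}$.
\end{corollary}
\begin{proof}
Both lower bounds follow from Theorem \ref{Tmain}(i). For the upper bound, take $\bar m=\max\{m_0,\lceil n^{1/s}\rceil\}$ in (ii).
\end{proof}

Apart from smoothing, Algorithm \ref{Aeig} needs $O(N_n)$ operations and the solution of $n$ eigenvalue problems of dimension at most $N_1+1$. For fixed $H$, the total work in Corollary \ref{Cwork} is therefore of order $N_n(\log N_n)^{1+\omega/\pi}$. If $H$ varies and $\dim V_H\le N_n^{1-\epsilon}$ with a fixed $\epsilon>0$, then still $n\approx\log N_n$, and the order of the smoothing work is unchanged.

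\begin{corollary}
Let $u\in\mathcal D$ be the solution of a Poisson problem, with $\kappa_i(u)\ne0$ for some $i\in\mathcal I$. Consider the cascadic method of \cite{BD},
\[
u^1=P_1u,\qquad u^k=P_ku+S_k^{m_k}(u^{k-1}-P_ku).
\]
Then Theorem \ref{Tmain} and Corollary \ref{Cwork} hold with $\|u-u^n\|_a^2$ in place of $\lambda^n-\lambda$, and with constants that also depend on $u$.
\end{corollary}
\begin{proof}
The proof of Lemma \ref{Lpoll} needs only the two stated properties of $u$. The errors $P_ku-u^k$ follow Algorithm \ref{Aaux} with $l=1$, $f_1=0$ and $r_j=0$. Apply Theorem \ref{Tup}, and Theorem \ref{Tlow} with $p=1$.
\end{proof}

\section{Concluding remarks}
On a regularly refined nonconvex polygon, the logarithmic loss of cascadic multigrid with the stationary smoothers considered here belongs to the method itself. Its power is fixed by the largest angle, and the geometric schedule with ratio $4$ is optimal up to a constant among the admitted schedules. The Rayleigh--Ritz correction affects the order of the smoothing work only through the number of levels between $H$ and $h_n$.

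The lower bound assumes at least $m_0$ steps on each level. Raising a schedule to this minimum costs only $O(N_n)$ operations, but we have not proved the bound for schedules that fall below it. The proof also uses $s<1$, the simplicity of $\lambda$ and the nonvanishing of the leading singular coefficient. It makes no statement about convex domains, graded meshes or higher eigenvalues.

\end{document}
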